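# Temporal Similarity Costs Bits: The Trade-off Among Regret, Rate and Similarity in Online Distributed Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang et al. control the communication in online distributed optimization by requiring consecutive decisions to be similar. We ask how this requirement affects the fewest bits with which a given regret can be reached. Suppose that, on average, the devices send $b$ bits per slot in total and the $d$-dimensional decision moves a squared distance $\epsilon$ per slot. For convex Lipschitz losses fixed in advance, we show that the minimax regret over $T$ slots is**

$$\min\Big\{T,\ \sqrt T+\frac1{\sqrt\epsilon}+\Big(\frac{dT}{b\epsilon}\Big)^{1/4}\Big\},$$

**up to one logarithmic factor and an additive term that is independent of $\epsilon$ and polylogarithmic in $T$. For smooth losses and long horizons, the formula holds up to absolute constants. At a fixed regret, the bits required therefore grow as $1/\epsilon$ when the similarity constraint is tightened.**

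***Index Terms*—Online optimization, temporal similarity, communication complexity, minimax regret.**

## I. Introduction

When many devices train a model on streaming data, the uplink is often the scarcest resource. Wang, Dong, Liang, Boudreau and Afana [1] proposed to save it through *temporal similarity*. Their algorithm, ODOTS, constrains the average squared distance between consecutive decisions to be at most $\epsilon$, and encodes each quantized decision conditionally on the previous one. Squared distance thus stands in for bits: their theorems bound the former, and their experiments measure the latter.

How does the smallest number of bits needed for a given regret depend on $\epsilon$? A constraint cannot lower that number, but a good proxy would leave it unchanged. We show that it rises as $1/\epsilon$. A short message is only weakly correlated with the gradient, so the server must take a long step along it to make progress.

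Matching this bound with an algorithm raises three difficulties: 1) The noise in long steps accumulates. 2) For non-smooth losses, even zero-mean noise has a first-order cost. 3) Removing the noise consumes both bits and movement. Our contributions are the following.

- We prove the lower bound in the abstract for all encoders and any number of devices.
- We match it for general convex losses, up to the stated logarithmic factor and additive term. Our algorithm slides points along random chords of the feasible set. For long horizons, it improves the known $\sqrt{dT/b}$ cost of compression to the geometric mean of that cost and $1/\sqrt\epsilon$.
- For smooth losses, we give a gradient method that is optimal up to absolute constants for long horizons.
- We show that the product of the two communication metrics of [1], conditional entropy and dis-similarity, is bounded below.

Section II reviews related work and Section III states the problem. Sections IV and V present and analyze the algorithm. Section VI treats smooth losses, Section VII returns to ODOTS, and Section VIII concludes.

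## II. Related Work

### A. Compressed Communication

Unbiased gradient quantization with $b\le d$ bits leads to regret of order $\sqrt{dT/b}$, up to logarithms [2]–[4]. This is optimal when each gradient is encoded without memory [3]. Yang, Li and Zhang [5] obtain $O(\sqrt{T/\delta})$ regret with $\delta$-contractive compressors on both links. Their matching lower bound uses a compressor imposed on the algorithm, so it does not restrict algorithms that choose their own code. None of these works limits movement.

### B. Limited Switching and Movement

Budgets on switches are studied in [6]–[8], and budgets on path length in [9]. The closest result is the $\tilde O(\sqrt T+\sqrt d\,T/S)$ regret with $S$ switches of Agarwal et al. [8]. For a single device, it already gives low regret with few bits. However, each switch costs a full $d$-dimensional message and may cross the whole feasible set. We know of no earlier minimax result under both a bit budget and a movement budget.

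### C. Techniques

We take the regularized Gibbs measure from [8], [10] and its volume argument from [11]. Our reports are two-point estimates as in [12]. Compensating for delay by a correction term is related to [13], and negative variance terms in regret appear in [14]. Section VI limits accumulated quantization error, as does [15], and uses the second-order cost of unbiased noise for smooth losses, as does [16]. The lower bound combines the random epochs of [6] with the information bound of Russo and Zou [17].

## III. System Model and Problem Formulation

### A. Optimization Objective

We normalize the setting of [1]. The feasible set is the box $\mathcal X=[-d^{-1/2},d^{-1/2}]^d$, which lies in the unit ball. In slot $t$, the server chooses $x_t\in\mathcal X$. Device $n\in\{1,\dots,N\}$ then learns its loss $f_t^n$, and weights $w_t^n\ge0$ summing to one become public. The global loss is $f_t=\sum_nw_t^nf_t^n$.

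**Assumption 1.** The losses and weights are fixed in advance. Each $f_t^n$ is convex and 1-Lipschitz on $\mathcal X$.

We may take $f_t^n(0)=0$. The per-slot benchmark of [1] depends on the algorithm's own past decisions. To compare different algorithms, we use the regret

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$

### B. Rate and Similarity Budgets

At the end of each slot, the server broadcasts a request to some devices. Each of them replies with a nonempty word of a prefix-free code. As in [1], only the uplink is counted. All parties may use memory and randomness. For every loss sequence, we require

$$\mathbb E[\text{total uplink bits}]\le bT,\qquad \mathbb E\sum_{t<T}\|x_{t+1}-x_t\|^2\le\epsilon T.\tag{1}$$

Here $b$ and $\epsilon$ are arbitrary positive reals. Section VII relates (1) to the local constraint in [1]. Let $R^\star$ be the minimax regret under (1), and put

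$$\omega=\frac db,\qquad \ell=\ln(3NdT),\qquad \Gamma=\sqrt T+\frac1{\sqrt\epsilon}+\Big(\frac{\omega T}{\epsilon}\Big)^{1/4}.$$

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Numbered constants are absolute and fixed.

## IV. Online Distributed Optimization on Random Chords

On a chord, a convex loss lies below the linear interpolation of its endpoint values. Zero-mean noise along the chord does not change the expectation of this upper bound. We therefore confine the noisy reports to chords, and replace the chords slowly.

### A. Overlapping Windows

The parameters are a step size $\eta$ and an integer $L\ge1$. For a large constant $C_1$, set

$$\lambda=d\eta,\quad M=\lceil C_1d\ell\rceil,\quad \tau=\Big\lceil\frac1{\eta\sqrt M}\Big\rceil,\quad \pi=\min\Big\{1,\frac b{12M}\Big\},\quad \kappa(k)=\min\Big\{1,\frac kL\Big\}.$$

For $j=0,\dots,J=\lceil T/\tau\rceil$, define

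$$\theta_j(t)=\max\{0,1-|t-j\tau|/\tau\},\qquad G_j=\sum_{t=1}^T\theta_j(t)f_t,$$

and let $G_j=0$ for $j<0$. In each slot, the $\theta_j(t)$ sum to one and at most two are positive. Also $\sum_t\theta_j(t)\le\tau$, so $G_j$ is $\tau$-Lipschitz. Define densities on $\mathcal X$ by

$$p_j(x)\propto\exp\Big(-\frac d2\|x\|^2-\lambda\sum_{i\le j}G_i(x)\Big),\qquad q_j=p_{j-3}.$$

Window $j$ uses $M$ chords, whose $2M$ endpoints are drawn independently from $q_j$. The lag leaves time to draw them, since $q_j$ is determined by slot $(j-2)\tau$ and the chords are first used after slot $(j-1)\tau$.

### B. Reports

Let $Q(a)$ be the unbiased random rounding of a real $a$ to an adjacent integer. It can be sent with $|Q(a)|+2$ bits, and

$$\mathbb E|Q(a)|=|a|,\qquad \mathbb EQ(a)^2\le a^2+1/4.$$

For a chord $(X,X')$ of window $j$, let

$$h_s^n=\tfrac12\big(f_s^n(X)-f_s^n(X')\big),\qquad h_s=\sum_nw_s^nh_s^n.$$

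In each slot $s$ with $\theta_j(s)>0$, the server polls each chord independently with probability $\pi$. To do so, it draws a device $n$ with probability $w_s^n$, receives $Q(\sqrt d\,h_s^n)$, and sets $\hat h_s=Q(\sqrt d\,h_s^n)/(\pi\sqrt d)$. Without a poll, $\hat h_s=0$.

### C. The Algorithm

The position on the chord in slot $t$ is

$$u_t=100\lambda\sum_{s<t}\kappa(t-s)\theta_j(s)\hat h_s.\tag{2}$$

With $[u]$ denoting $u$ clipped to $[-1,1]$, the decision is

$$x_t=\sum_j\theta_j(t)y_{j,t},\qquad y_{j,t}=\frac1M\sum_{\text{chords of }j}\Big(\frac{1-[u_t]}2X+\frac{1+[u_t]}2X'\Big).\tag{3}$$

**Algorithm 1.** In each slot $t$, the server does the following.

1. Play $x_t$ from (3).
2. Poll the chords of the active windows and update (2).
3. If $(j-2)\tau<t\le(j-1)\tau$ for some $3\le j\le J$, continue drawing the chords of window $j$ by Lemma 3 below.

The chords of windows $j\le2$ require no communication.

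## V. Performance Bounds

### A. Preliminaries

We use the following published results.

**Lemma 1** ([18]). Let $p\propto e^{-U(x)-d\|x\|^2/2}$ on $\mathcal X$ with $U$ convex. Every $D$-Lipschitz $\phi$ satisfies $\mathbb E_pe^{\phi-\mathbb E_p\phi}\le e^{D^2/(2d)}$. Hence $\mathrm{Var}_p\phi\le D^2/d$ and $\Pr(|\phi-\mathbb E_p\phi|>a)\le2e^{-da^2/(2D^2)}$.

**Lemma 2.**

(a) ([19, Thm. 4.3.13]) A convex $D$-Lipschitz function on $\mathbb R^d$ can be minimized over $\mathcal X$ to within 1 from approximate function values. Their number and bit length are polynomial in $d\ln(2+D)$.

(b) ([20]) Let a convex body in $\mathbb R^k$ lie between two given concentric balls whose radii have ratio $\rho$. A point within total variation $\delta$ of uniform can be drawn using a number of membership tests polynomial in $k\ln(2\rho/\delta)$.

Let $\zeta=e^{-10\ell}$.

**Lemma 3.** Let $\eta\le1$. For some $P=(2d\ell)^C$, the server can draw a point within total variation $\delta=\zeta/(4MT)$ of $p_j$ in $P$ slots, with each device sending at most $P$ bits per slot.

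*Proof:* Write $p_j\propto e^{-V}$. The function $V$ is convex and $2dT$-Lipschitz. It is the sum of a public term and one term per device, so the server can evaluate it to any accuracy by adding rounded values. Extend each term to $\mathbb R^d$, keeping convexity and its Lipschitz constant.

By Lemma 2(a), find $x_0\in\mathcal X$ with $V(x_0)\le\min_{\mathcal X}V+1$. From an approximation of $V(x_0)$, choose a unit interval inside $[\min_{\mathcal X} V-3,\min_{\mathcal X} V]$. Draw $v_0$ uniformly from it and put $W=V-v_0$. Then $W\ge0$ on $\mathcal X$, and $W\le5$ on the small box $x_0+(\mathcal X-x_0)/(4dT)$. Hence, for $H=\lceil Cd\ell\rceil$,

$$p_j(W>H)\le e^{5-H}(4dT)^d\le\delta/4.$$

Let $m=H^2$, and consider the convex body

$$\{(x,y)\in\mathcal X\times\mathbb R^m: W(x)+\|y\|\le m\}.$$

It contains the small box times the unit ball, and it has diameter at most $2m+2$. So Lemma 2(b) applies, with balls that do not depend on $v_0$. The $x$-marginal of a uniform point is proportional to $(1-W/m)_+^m$. This is at most $e^{-W}$, and it is at least $e^{-W-1}$ when $W\le H$. Accept $x$ with probability

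$$1\{W\le H\}\,e^{-W-1}(1-W/m)^{-m}.$$

Acceptance has probability at least $1/(2e)$, and yields $p_j$ conditioned on $W\le H$. Thus $O(\ell)$ sufficiently accurate trials give total error at most $\delta/2$.

It remains to use finite precision. The acceptance probability is increasing in $W$ on $[0,H]$. So the trials access $W$ only through at most $k_0=(2d\ell)^C$ comparisons of a value $W(x)$ with a number. Fix all randomness except $v_0$. At most $2^{k_0}$ different comparisons can then occur. Since $v_0$ is uniform, evaluating $V$ to accuracy $2^{-k_0}\delta/4$ answers all of them correctly, except with probability $\delta/2$. ∎

Until the end of Section V-C, assume

$$\frac1T\le\eta\le\frac1\Lambda,\qquad \Lambda=(2d\ell)^{c_0}\Big(1+\frac Nb\Big).\tag{4}$$

Then $\Lambda/\sqrt M\le\tau\le T$, and a large constant $c_0$ ensures

$$1\le\eta\tau\sqrt M\le2,\quad \pi\tau\ge20\ell,\quad \tau\ge2MP,\quad b\tau\ge4MNP^2.\tag{5}$$

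In particular, the chords are ready on time and cost at most $bT/2$ bits in total.

By Lemma 3, all endpoints can be coupled with exact independent samples, with failure probability at most $\zeta$. Failure adds at most $2T\zeta$ to the regret and $4\zeta$ to each expected squared step. Both amounts are absorbed in the bounds below, so we analyze exact samples.

**Lemma 4.** Given a chord, its reports $\hat h_s$ in active slots are independent with means $h_s$. Moreover,

$$\mathbb Eh_s^2\le\frac1{2d},\qquad \mathbb E\hat h_s^2\le\frac1{\pi d},\qquad \mathbb E(u_t-[u_t])^2\le T^{-8}.$$

*Proof:* The first claim holds by construction. For any function $\phi$,

$$\mathbb E\Big(\frac{\phi(X)-\phi(X')}2\Big)^2=\frac12\mathrm{Var}_{q_j}\phi.\tag{6}$$

Together with Lemma 1 and the moments of $Q$, this gives the first two inequalities.

Lemma 1 also gives $\Pr(\sqrt d|h_s^n|>a)\le2e^{-a^2}$. So all reports on the chord satisfy $|Q|\le5\sqrt\ell$, except with probability $e^{-15\ell}$. By the Chernoff bound, the chord is polled at most $4\pi\tau$ times, except with probability $e^{-2\pi\tau/3}\le e^{-13\ell}$. Outside these two events,

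$$|u_t|\le2000\,\eta\tau\sqrt{d\ell}\le4000/\sqrt{C_1}\le1.$$

In all cases $|\hat h_s|\le2/\pi$, so $|u_t|\le200\lambda\tau/\pi\le\sqrt d\,T$. Therefore $\mathbb E(u_t-[u_t])^2\le dT^2\zeta\le T^{-8}$. ∎

### B. Bound on the Regret

Let $F=\sum_tf_t$ and $v_j=\mathrm{Var}_{q_j}G_j$. We first bound the cost of using stale endpoints.

**Lemma 5.** We have $\sum_j\mathbb E_{q_j}G_j\le\min_{\mathcal X}F+C\ell/\eta+25\lambda\sum_jv_j$.

*Proof:* Let $A$ be $\lambda$ times a sum of at most three of the $G_i$, centered under some $p_k$. It is $3\lambda\tau$-Lipschitz, and $(3\lambda\tau)^2/d\le36/(C_1\ell)$ by (5). For large $C_1$, Lemma 1 and the Cauchy–Schwarz inequality give

$$\mathbb E_{p_k}A^4\le1,\qquad \mathbb E_{p_k}\big[e^{-2A}1\{A<-1\}\big]\le\zeta^2.\tag{7}$$

For $j-2\le i\le j$, the ratio $q_j/q_i$ equals $e^{-A}/\mathbb E_{q_i}e^{-A}$ for such an $A$. By Jensen's inequality, it is at most $e^{-A}$. Splitting on $\{A<-1\}$ and using (7), we obtain

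$$\lambda^2\mathrm{Var}_{q_j}G_i\le\mathbb E_{q_i}\big[e^{-A}\lambda^2(G_i-\mathbb E_{q_i}G_i)^2\big]\le e\lambda^2v_i+\zeta.\tag{8}$$

Now let $A_1$ and $A_2$ be $\lambda(G_{j-2}+G_{j-1})$ and $\lambda(G_{j-2}+G_{j-1}+G_j)$, centered under $q_j$. Then

$$\begin{aligned}\lambda\mathbb E_{q_j}G_j+\ln\mathbb E_{p_{j-1}}e^{-\lambda G_j}&=\ln\mathbb E_{q_j}e^{-A_2}-\ln\mathbb E_{q_j}e^{-A_1}\\&\overset{(a)}\le\mathbb E_{q_j}A_2^2+\zeta\overset{(b)}\le3e\lambda^2\sum_{i=j-2}^jv_i+10\zeta.\end{aligned}\tag{9}$$

Step (a) uses Jensen's inequality, (7), and $e^{-a}\le1-a+a^2+e^{-a}1\{a<-1\}$. Step (b) uses (8).

When (9) is summed over $j$, the logarithms on the left add up to $\ln\mathbb E_{p_{-1}}e^{-\lambda F}$. Let $x^\star$ minimize $F$. The box $x^\star+(\mathcal X-x^\star)/T$ has $p_{-1}$-mass at least $T^{-d}e^{-d/2}$, and $F\le F(x^\star)+2$ on it. Hence

$$-\lambda^{-1}\ln\mathbb E_{p_{-1}}e^{-\lambda F}\le F(x^\star)+2+(\ln T+1/2)/\eta.$$

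Since $9e<25$ and $(J+1)\zeta\le1$, the lemma follows. ∎

The factor 100 in (2) makes the sliding gain enough to cancel these variances.

**Theorem 1.** Under (4), Algorithm 1 has $\mathrm{Reg}\le C\ell/\eta+25\eta LT$.

*Proof:* Take one representative chord from each window. Convexity in (3), Lemma 4 and $|h_t|\le1$ give

$$\mathbb E\sum_tf_t(x_t)\le\sum_j\Big(\mathbb E_{q_j}G_j-\mathbb E\sum_t\theta_j(t)h_tu_t\Big)+1.\tag{10}$$

Put $a_t=\theta_j(t)h_t$. We have $\kappa(0)=0$ and $\sum_{k\in\mathbb Z}(1-\kappa(|k|))=L$, so

$$2\sum_{s<t}\kappa(t-s)a_sa_t=\Big(\sum_ta_t\Big)^2-\sum_{s,t}\big(1-\kappa(|t-s|)\big)a_sa_t\ge\Big(\sum_ta_t\Big)^2-L\sum_ta_t^2.$$

By (6), $\mathbb E(\sum_ta_t)^2=v_j/2$. Since the reports are unbiased,

$$\mathbb E\sum_t\theta_j(t)h_tu_t\ge25\lambda v_j-25\eta L\sum_t\theta_j(t)^2.$$

Substitute this into (10), and apply Lemma 5 and $\sum_{j,t}\theta_j(t)^2\le T$. ∎

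### C. Bounds on the Rate and the Dis-similarity

**Theorem 2.** Under (4), Algorithm 1 sends at most $bT$ bits in expectation, and for every $t<T$,

$$\mathbb E\|x_{t+1}-x_t\|^2\le C\eta^2(1+\omega/L).\tag{11}$$

*Proof:* A report has expected length at most $2+2^{-1/2}+\zeta\sqrt d\le3$, including the coupling failure. The reports thus cost at most $6M\pi\le b/2$ bits per slot. Adding the cost of the chords gives the rate bound.

By Lemma 4, removing the clipping changes $x_t$ by at most $T^{-4}\le\eta$ in root mean square, so we remove it. Write $\Delta=(X-X')/2$. For coefficients $\alpha_s$ supported on the active slots of a window, define

$$Y(\alpha)=\frac{100\lambda}M\sum_{\text{chords}}\Delta\sum_s\alpha_s\hat h_s.$$

For a unit vector $v$, (6) gives $\mathbb E\langle v,\Delta\rangle^2\le1/(2d)$. Hence $\|\mathbb E\Delta\hat h_s\|=\|\mathbb E\Delta h_s\|\le1/(2d)$. Lemma 4 gives

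$$\mathbb E\Big(\sum_s\alpha_s\hat h_s\Big)^2\le\frac{\|\alpha\|_1^2}{2d}+\frac{\|\alpha\|_2^2}{\pi d}.$$

The $M\ge d$ summands of $Y(\alpha)$ are i.i.d., and $\|\Delta\|\le1$. Therefore

$$\mathbb E\|Y(\alpha)\|^2\le C\eta^2\Big(\|\alpha\|_1^2+\frac d{M\pi}\|\alpha\|_2^2\Big).\tag{12}$$

For $j\tau\le t<(j+1)\tau$,

$$x_{t+1}-x_t=\sum_{k=j}^{j+1}\theta_k(t+1)(y_{k,t+1}-y_{k,t})+\frac{y_{j+1,t}-y_{j,t}}\tau.\tag{13}$$

Each increment in the sum is $-Y(\alpha)$ with $\|\alpha\|_1\le1$ and $\|\alpha\|_2^2\le1/L$. As $d/(M\pi)\le1+12\omega$, its second moment is at most $C\eta^2(1+\omega/L)$.

For the last term, write $y_{k,t}=\bar X_k-Y(\alpha)$, where $\bar X_k$ averages the endpoints and $\|\alpha\|_1,\|\alpha\|_2^2\le\tau$. We have three estimates.

- Since $d/(M\pi)\le\tau$, (12) gives $\mathbb E\|Y(\alpha)\|^2\le C\eta^2\tau^2$.
- By (5), $\mathbb E\|\bar X_k-\mathbb E\bar X_k\|^2\le1/(2M)\le\eta^2\tau^2$.
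- The densities proportional to $q_je^{-a\lambda G_{j-2}}$, for $0\le a\le1$, join $q_j$ to $q_{j+1}$. Along them, the mean of $\langle v,X\rangle$ has derivative $-\lambda\,\mathrm{Cov}(\langle v,X\rangle,G_{j-2})$. Lemma 1 then gives $\|\mathbb E\bar X_{j+1}-\mathbb E\bar X_j\|\le\lambda\tau/d=\eta\tau$.

The last term of (13) thus has second moment at most $C\eta^2$. ∎

### D. Lower Bound

**Theorem 3.** For all $N,d,T,b,\epsilon$, we have $R^\star\ge c\min\{T,\Gamma+1/b\}$. This holds even for linear losses shared by all devices.

*Proof:* Fix an integer $1\le L\le T$. Form $K=\lfloor T/L\rfloor$ epochs of length $L$, followed by zero losses. In epoch $k$, let every loss be $-\langle g_k,x\rangle$, where the $g_k$ are independent uniform vertices of $\mathcal X$. By Khintchine's inequality, the best fixed decision gains at least $L\sqrt{K/2}\ge\sqrt{LT}/2$ in expectation.

Let $\bar\epsilon T$ be the algorithm's expected total squared movement, and let $E_k$ be the part inside epoch $k$. Define the mutual informations, in nats,

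$$I=I(g_{1:K};x_{1:T}),\qquad I_k=I(g_k;x_{1:T}).$$

Independence of the $g_k$ gives $\sum_kI_k\le I$.

For $t$ in epoch $k$, let $\delta_t$ be $x_t$ minus the first decision of the epoch. That first decision is independent of $g_k$, so the expected gain in slot $t$ is $\mathbb E\langle g_k,\delta_t\rangle$. Also $\mathbb E\|\delta_t\|^2\le LE_k$.

For fixed $\delta$ and $a>0$, we have $\mathbb E\exp(a\langle g_k,\delta\rangle-a^2\|\delta\|^2/(2d))\le1$. The Donsker–Varadhan inequality therefore gives

$$a\,\mathbb E\langle g_k,\delta_t\rangle\le I_k+a^2LE_k/(2d).$$

Optimizing over $a$, and also using $\|g_k\|=1$, we get

$$\mathbb E\langle g_k,\delta_t\rangle\le\sqrt{LE_k\min\{1,2I_k/d\}}.$$

Summing over slots and applying the Cauchy–Schwarz inequality yields

$$\mathbb E\,\mathrm{Reg}\ge\sqrt{LT}\Big(\frac12-\sqrt{\bar\epsilon\,\min\{LT,\ 2L^2I/d\}}\Big).\tag{14}$$

Now impose (1). Given the server's random seed, the concatenated replies form a prefix-free code that determines the decisions. So $I\le bT$ and $\bar\epsilon\le\epsilon$. The expected regret is at least $\sqrt{LT}/4$ in each of the following cases.

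- $L=1$, because then $\delta_t=0$.
- $L\le1/(16\epsilon T)$ or $L^2\le\omega/(32\epsilon T)$, by (14).
- $L\le1/(16b^2T)$. Until its first request in epoch $k$ is answered, the server acts independently of $g_k$. The expected gain in the epoch is thus at most $L$ times the probability of a request. In total, this is at most $LbT\le\sqrt{LT}/4$.

Take the largest $L\le T$ that falls under one of these cases. ∎

### E. Discussion on the Performance Bounds

**Corollary 1** (Convex Losses). With $\Lambda$ as in (4),

$$c\min\{T,\Gamma+1/b\}\le R^\star\le\min\{T,\ C\ell(\Gamma+\Lambda)\}.$$

*Proof:* Playing $0$ gives regret at most $T$. For a large constant $C_2$, choose

$$1/\eta=C_2\Gamma+\Lambda,\qquad L=\lceil1/(\eta^2T)\rceil.\tag{15}$$

If $1/\eta>T$, we are done. Otherwise (4) holds, and the right side of (11) is at most $C(\eta^2+\eta^4\omega T)\le\epsilon$. Since $\eta LT\le2/\eta$, Theorems 1–3 give the claim. ∎

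Once $T\ge\Lambda^2$, the bounds agree within a factor $C\ell$, including their dependence on $d$ and $N$. For fixed $d$ and $N$, they agree up to powers of $\ln T$ for all $b$ and $\epsilon$.

Consider near-optimal regret $\tilde O(\sqrt T)$, with $\epsilon\ge1/T$ and $T\ge(2d\ell)^{2c_0}$. Up to logarithms, a total of $d/\epsilon$ bits is necessary, and $d/\epsilon+N(2d\ell)^{c_0}\sqrt T$ bits suffice. Online gradient descent itself has $\epsilon$ of order $1/T$. At that level of similarity, nearly one bit per coordinate per slot is unavoidable.

**Remark 1.** The exponent $c_0$ is large because of Lemma 3. When $N=1$, the device can draw the endpoints itself and send each with $O(d\ell)$ bits, which perturbs the decisions by at most $1/T$. The same proofs then allow $\Lambda=C((d\ell)^{5/2}/b+d^{1/2}\ell^{3/2})$.

## VI. Extension to Smooth Losses

**Assumption 2.** Each $\nabla f_t^n$ is $\beta$-Lipschitz on $\mathcal X$.

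Under this assumption, one gradient per device and slot suffices, and the logarithmic factor disappears.

### A. The Algorithm

Let $\Phi(z)=d^{-1}\sum_i\sqrt{1+dz_i^2}$. Its gradient $\Psi$ has coordinates $z_i/\sqrt{1+dz_i^2}$. Thus $\Psi$ maps into $\mathcal X$ and is 1-Lipschitz, and each coordinate has second derivative at most $\sqrt d$ in absolute value. Redefine $\tau=\lceil C_3N\omega\ell\rceil$ for a large constant $C_3$, and keep the definitions of $\theta_j$ and $\kappa$.

For $j\tau<t\le(j+1)\tau$, the devices evaluate gradients at the broadcast point $a_t=\Psi(-\eta\hat S_j)$, where $\hat S_j$ is defined as follows. Write $g_t=\nabla f_t(a_t)$ and $S_t=\sum_{s\le t}g_s$. After slot $j\tau$, each device sends its weighted share of $S_{j\tau}$, deterministically rounded with $O(d\ell)$ bits. The sum $\hat S_j$ of these shares satisfies $\|\hat S_j-S_{j\tau}\|\le1$. Set $\hat S_j=0$ for $j\le0$. All these quantities are deterministic, and they cost at most $bT/2$ bits.

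In each slot $s$, the server also makes $\lceil b\rceil$ independent attempts, each of which becomes a poll with probability $b/(8\lceil b\rceil)$. A poll draws a uniform $\xi\in\{\pm1\}^d$ and a device $n$ with probability $w_s^n$. Define

$$\hat g_s=\frac8b\sum_{\text{polls}}\xi\,Q\big(\langle\xi,\nabla f_s^n(a_s)\rangle\big).$$

These reports cost at most $3b/8$ bits per slot in expectation. The $\hat g_s$ are independent, with means $g_s$ and variance at most $10/b$ per coordinate. With $\hat g_s=0$ for $s\le0$, the server plays

$$x_t=\sum_j\theta_j(t)\Psi(-\eta Z_{j,t}),\qquad Z_{j,t}=\hat S_{j-1}+\sum_{(j-1)\tau<s<t}\kappa(t-s)\hat g_s.$$

### B. Performance Bound

**Theorem 4.** Under Assumptions 1 and 2, this algorithm can be tuned to satisfy (1) with

$$\mathrm{Reg}\le C\Big(\Gamma+\big((1+\beta)\tau^2T\big)^{1/3}\Big).$$

For $T\ge(1+\beta)^2\tau^4$, the minimax regret for smooth losses is therefore $\Theta(\min\{T,\Gamma\})$, with absolute constants.

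*Proof:* Let $|t-j\tau|\le\tau$. Then $\|\mathbb EZ_{j,t}-S_t\|\le1+\min\{L,2\tau\}$, and each coordinate of $Z_{j,t}$ has variance at most $20\tau/b$. Since $\omega\le\tau$,

$$\mathbb E\|Z_{j,t}-S_t\|^2\le C\tau^2.\tag{16}$$

The increment $Z_{j,t+1}-Z_{j,t}$ is $1/L$ times a sum of at most $L$ of the $\hat g_s$, so its second moment is at most $1+10\omega/L$. Now (16) and (13), applied with $y_{j,t}=\Psi(-\eta Z_{j,t})$, give (11).

Put $z_t=-\eta S_t$. A second-order expansion of each coordinate of $\Psi$ about $-\eta\mathbb EZ_{j,t}$ gives

$$\|\mathbb Ex_t-\Psi(z_t)\|\le\eta(L+1)+10\eta^2\tau\omega.$$

From (16), we also have $\mathbb E\|x_t-a_t\|^2\le C\eta^2\tau^2$. For $x\in\mathcal X$, smoothness and convexity give

$$f_t(x_t)-f_t(x)\le\langle g_t,x_t-x\rangle+\tfrac\beta2\|x_t-a_t\|^2.$$

Convexity of $\Phi$ gives $\eta\langle g_t,\Psi(z_t)\rangle\le\Phi(z_{t-1})-\Phi(z_t)$. Since $\Phi(0)=1$ and $\Phi(z_T)\ge\langle z_T,x\rangle$, we get $\sum_t\langle g_t,\Psi(z_t)-x\rangle\le1/\eta$. The $g_t$ are deterministic, so these estimates combine to

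$$\mathrm{Reg}\le1/\eta+2\eta LT+C(1+\beta)\eta^2\tau^2T.$$

Use (15) with $\Lambda$ replaced by $((1+\beta)\tau^2T)^{1/3}$. The matching lower bound is Theorem 3. ∎

## VII. Application to Conditional Entropy Coding

Consider the architecture of [1] with equal weights. Device $n$ rounds its local decision $x_t^n$ to the nearest point $\hat x_t^n$ of a grid in $\mathcal X$ that contains $\hat x_0^n=0$. The server plays $x_{t+1}=\frac1N\sum_n\hat x_t^n$. The two communication metrics of [1] are

$$B(T)=\sum_{t,n}H(\hat x_t^n\mid\hat x_{t-1}^n),\qquad \bar g(T)=\frac1{NT}\sum_{t,n}\|x_t^n-\hat x_{t-1}^n\|^2.$$

**Corollary 2.** For each $R\in[\sqrt T,T/4]$, there is a distribution of linear losses on which every such algorithm with expected regret at most $R$ satisfies

$$B(T)\cdot\mathbb E\,\bar g(T)\ge c\,dT^2/R^4.$$

*Proof:* Use the losses of Theorem 3 with $L=\lceil16R^2/T\rceil$. Nearest-point rounding gives $\|\hat x_t^n-\hat x_{t-1}^n\|\le2\|x_t^n-\hat x_{t-1}^n\|$, so $\bar\epsilon\le4\,\mathbb E\,\bar g(T)$ by convexity. The quantized decisions determine $x_{1:T}$, so $I\le B(T)$ by the chain rule. Since $R\le\sqrt{LT}/4$, (14) forces $\bar\epsilon I\ge d/(32L^2)$. Finally, $L\le17R^2/T$. ∎

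The corollary covers every grid and every update rule, including ODOTS. It is a worst-case statement, and does not conflict with the savings measured in [1] on stationary data.

## VIII. Conclusions

For long horizons, we have determined the minimax regret under joint rate and similarity budgets, within one logarithmic factor for convex losses and within constants for smooth losses. The two budgets interact through their product $b\epsilon$, so greater similarity must be paid for in bits. Our upper bounds use losses fixed in advance, a free downlink, and budgets that hold in expectation. We have not determined the best additive terms, or whether the logarithmic factor is needed for non-smooth losses.
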